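\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mmse}{\mathrm{MMSE}}

\title{Optimal decoding from non-uniform populations of Gaussian neurons
-- a sharp threshold for tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear Gaussian stimulus observed by Poisson neurons with Gaussian tuning can be decoded exactly when the total firing rate does not depend on the stimulus. Without this uniform coding assumption, decoding relies on approximations. We ask how much non-uniformity an efficient decoder can tolerate as the stimulus dimension grows. We define an index that compares the negative curvature of the total rate with the precision supplied by the prior and the spikes, and show that its critical value is one. When the index is bounded away from one from below, the Bayes estimate can be approximated in polynomial time. For every linear system, positive-definite curvature bound and spike schedule whose index exceeds one, decoding many copies of the system is NP-hard in the worst case. For static stimuli, the same threshold holds for spike trains generated by the model itself, unless approximating the shortest vector of a lattice takes only quasi-polynomial time. Under that assumption, arbitrarily close to the threshold, every efficient decoder does little better than the prior on some population from which the Bayes decoder recovers a given stimulus coordinate almost perfectly. Evaluating the decoding error of a population, the objective of optimal encoding, undergoes the same transition.
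\end{abstract}

\section{Introduction}

Theories of sensory coding usually judge a neural population by the performance of an ideal Bayesian observer of its spikes. This presumes that a downstream system could approach that performance, and that the theorist can calculate it. Both presumptions concern computation.

They are justified under \emph{uniform coding}, where the summed rate of the population is the same for all stimuli. With linear dynamics and Gaussian tuning, the posterior is then Gaussian and obeys a Kalman-type recursion \citep{RS77}. Real populations are not uniform, so an interval without spikes is itself evidence about the stimulus. \citet{HMO18} derived a closed-form Assumed Density Filter (ADF) for this situation and used it to optimize populations numerically. They found it accurate in one and two dimensions, except where prolonged silence made the posterior bimodal.

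That work starts from the view that exact decoding is in general intractable, because the posterior is infinite-dimensional. However, many infinite-dimensional distributions have means that are easy to compute. It has remained unclear whether non-uniform coding is an obstacle for Gaussian approximations only or for all algorithms, and how far from uniformity the obstacle begins.

We answer these questions in the model of \citet{HMO18}. Spikes make the negative log-posterior more convex, while silence adds the curvature of the total rate, which may be negative. A single number $\nu$ measures the balance. When $\nu<1$, standard tools for log-concave distributions give an efficient decoder. Our main results are the converses: no algorithm of any kind extends this guarantee to $\nu\le1+\epsilon$, subject to standard complexity assumptions.

A worst-case converse alone would say little about neural coding, since it may rest on spike trains that never occur. We therefore prove a second converse, for static stimuli, in which the stimulus is drawn from its Gaussian prior, the spikes are drawn from the model, and the decoder is scored by its mean square error.

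\textbf{Main contributions}: \emph{(i)} A polynomial-time decoder for linear dynamics in any dimension, when $\nu$ is bounded away from one from below (Theorem \ref{thm:easy}). \emph{(ii)} A matching worst-case NP-hardness result, for copies of any linear system with any positive-definite curvature bound (Theorem \ref{thm:np}). \emph{(iii)} For static stimuli and under a worst-case lattice assumption, a nearly maximal gap between Bayesian and efficient decoding of one coordinate, on typical spike trains and immediately above the same threshold (Theorem \ref{thm:typical}). \emph{(iv)} Under the same assumption, the same threshold for evaluating the error of a code (Theorem \ref{thm:encoding}).

\section{Problem Overview}

A state $X_t\in\R^n$ is observed through the spikes of a sensory population during $[0,T]$. Denote the spike train by $\mathcal N_T$. \emph{Decoding} is the computation of $\mu_T=\E[X_T\mid\mathcal N_T]$ from $\mathcal N_T$ and a description of the model. \emph{Encoding} is the choice of a population, and it requires evaluating the error that the population permits. For definiteness we use the Minimum Mean Square Error of the first coordinate,
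\[
\mmse\triangleq\E\big[(X_{T,1}-\mu_{T,1})^2\big].
\]

The dimension $n$ is part of the input. We define the \emph{size} $B\ge2$ of an instance as a common bound on the following quantities, in the notation of the next section: the length of its description, $T$, the norms of all its parameters and of the matrices $R^{-1}$, $\sup_{t\le T}\|e^{At}\|$, and the suprema of $\Lambda$, $|\nabla\Lambda|$ and $\|\nabla^2\Lambda\|$. An algorithm is \emph{efficient} if it runs in time polynomial in $B$. Thus hardness cannot come from exponentially large rates or exponentially narrow tuning. Algorithms may be randomized. Real numbers are handled to polynomially many bits, and we suppress this rounding.

\section{Decoding}

\subsection{State and observation model}

The state obeys
\begin{equation}
dX_t=AX_t\,dt+D\,dW_t,\qquad X_0\sim\mathcal N(m_0,\Sigma_0),
\label{eq:dyn}
\end{equation}
which includes the static case $A=0$, $D=0$. Given the state, neurons fire as independent Poisson processes. A neuron with parameters $y=(h,\theta,H,R)$, $R\succ0$, has rate
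\[
\lambda(x;y)=h\exp\Big(-\tfrac12\|Hx-\theta\|_R^2\Big),\qquad \|v\|_R^2\triangleq v\tp Rv .
\]
Following \citet[Section 3.2]{HMO18}, a population is a measure $f(dy)$. We take it to be a finite mixture of components. Within a component $h,H,R$ are fixed, and $\theta$ is either fixed (a single neuron), normally distributed (a Gaussian population), or spread by Lebesgue measure (a uniform population). The total rate is
\[
\Lambda(x)\triangleq\int\lambda(x;y)f(dy).
\]
A uniform component adds a constant to $\Lambda$, and each of its spikes reports $\theta\sim\mathcal N(HX_t,R^{-1})$.

Let the spikes have times $t_k$ and parameters $(h_k,\theta_k,H_k,R_k)$. By the Poisson likelihood formula \citep{SM91}, the posterior law $\pi$ of the path is
\begin{equation}
\pi(dX)\propto e^{-\int_0^T\Lambda(X_t)dt}\,\gamma(dX),\qquad
\gamma(dX)\propto\prod_k e^{-\frac12\|H_kX_{t_k}-\theta_k\|^2_{R_k}}\,\P(dX).
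\label{eq:post}
\end{equation}
The measure $\gamma$ is Gaussian. It is the posterior that would result from the same spikes under uniform coding.

\subsection{The non-uniformity index}

A \emph{curvature bound} is a matrix $K\succeq0$ such that
\[
\nabla^2\Lambda(x)\succeq-K\qquad\text{for all }x.
\]
It is supplied with the instance. Under uniform coding one may take $K=0$. A single neuron satisfies $\nabla^2\lambda\succeq-hH\tp RH$, and such bounds may be added, although overlapping neurons usually allow a much smaller $K$.

We define the \emph{non-uniformity index} by
\begin{equation}
\nu\triangleq\sup\Big\{\Var_\gamma\Big(\int_0^Tg_t\tp K^{1/2}X_t\,dt\Big):\int_0^T|g_t|^2dt\le1\Big\}.
\label{eq:nu}
\end{equation}
This is the largest principal variance of the path $K^{1/2}X$ under $\gamma$. It depends on the spikes only through their times and their precisions $M_k\triangleq H_k\tp R_kH_k$. Let $\|\cdot\|_0$ be the Cameron--Martin norm of the prior. Since an operator and its adjoint have the same norm,
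\begin{equation}
\nu=\sup_{\|\varphi\|_\gamma\le1}\int_0^T\varphi_t\tp K\varphi_t\,dt,\qquad
\|\varphi\|_\gamma^2=\|\varphi\|_0^2+\sum_k\varphi_{t_k}\tp M_k\varphi_{t_k}.
\label{eq:nu2}
\end{equation}
Additional spikes can only decrease $\nu$. We write $\nu_0$ for the index of the empty spike train, so that $\nu\le\nu_0$ always.

\subsection{Below the threshold}

\begin{thm}\label{thm:easy}
Suppose $\nu\le1-\delta$ with $\delta>0$.
\begin{enumerate}
\item[(a)] The posterior law of $X_T$ is log-concave, and $\mathrm{Cov}_\pi X_T\preceq\delta^{-1}\mathrm{Cov}_\gamma X_T$.
\item[(b)] An algorithm running in time $\poly(B,1/\delta,1/\epsilon)$ returns $\hat\mu$ with $\E|\hat\mu-\mu_T|^2\le\epsilon^2$. The expectation is over the randomness of the algorithm.
\end{enumerate}
\end{thm}

The condition is not restricted to low firing rates, because raising the rates increases the precision from spikes along with $K$.

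\begin{prop}\label{prop:high}
Fix the dynamics, $T$, and a population with curvature bound $K\succ0$. Suppose that for some $\nu_\infty>0$,
\[
\int\lambda(x;y)H\tp RH\,f(dy)\succeq K/\nu_\infty\qquad\text{for all }x.
\]
Multiply all rates, and $K$, by $r$. As $r\to\infty$, the spike train satisfies $\nu\le\nu_\infty+o(1)$ with probability tending to one.
\end{prop}

Both results are proved in Appendix \ref{app:easy}.

\subsection{Above the threshold: arbitrary spike trains}

The threshold is sharp for each choice of dynamics separately. To state this, fix a \emph{template}, with rational entries, consisting of
\begin{itemize}
\item a system (\ref{eq:dyn}) in some dimension $m$, with zero initial mean, and a time $T$;
\item an $m\times m$ matrix $K\succ0$;
\item a finite, possibly empty, spike schedule $(t_k,H_k,R_k)$.
\end{itemize}
A template has an index, given by (\ref{eq:nu}). In an \emph{instance} of the template, the state consists of $N$ independent copies of the system, so $n=mN$. The population is arbitrary subject to $\nabla^2\Lambda\succeq-I_N\otimes K$. The spike train is arbitrary subject to containing the scheduled spikes for each copy. The index of an instance is at most that of its template.

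\begin{thm}\label{thm:np}
If a template has index less than one, its instances can be decoded efficiently in the sense of Theorem \ref{thm:easy}(b). If it has index greater than one, it is NP-hard to determine the sign of a specified coordinate of $\mu_T$ for its instances. This holds even for finite populations, and even when that coordinate is promised to exceed $n$ in absolute value.
\end{thm}

The proof is in Appendix \ref{app:np}. The silence of one broad neuron splits the posterior of each copy into two clusters, and spikes then impose linear relations among the resulting bits.

\subsection{Above the threshold: typical spike trains}

We now let the model generate the data. The source of hardness is the problem GapSVP with approximation factor equal to the dimension. Its input is a non-singular matrix $\Gamma\in\Z^{d\times d}$ and a number $\rho>0$. The task is to distinguish
\[
\textsc{yes}:\ \min_{c\in\Z^d\setminus\{0\}}|\Gamma c|\le\rho
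\qquad\text{from}\qquad
\textsc{no}:\ \min_{c\in\Z^d\setminus\{0\}}|\Gamma c|>d\rho .
\]

\noindent\textbf{Lattice assumption.} No randomized algorithm solves all instances of this problem in time $\exp(\poly(\log\ell))$, where $\ell$ is the input length.

\medskip
This is a worst-case assumption of the kind underlying lattice cryptography. The known algorithms take time exponential in $d$.

Let $\mathcal C_\kappa$ be the class of models with a static state $X\sim\mathcal N(0,I_n)$, $T=1$, and $\nabla^2\Lambda\succeq-\kappa I$. These models have $\nu_0=\kappa$. A decoder that ignores the spikes estimates $X_1$ with error $1$. For $\kappa<1$, Theorem \ref{thm:easy} gives an efficient decoder whose error is as close to $\mmse$ as desired.

\begin{thm}\label{thm:typical}
Make the lattice assumption, and fix $\kappa>1$ and $0<\epsilon<1/2$. No efficient decoder, given the model and its spikes, achieves
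\[
\E\big[(\hat X_1-X_1)^2\big]\le1-\epsilon
\]
on all models in $\mathcal C_\kappa$ that have $\mmse\le\epsilon$.
\end{thm}

The proof, in Appendix \ref{app:typical}, must overcome two difficulties. First, a slight excess of curvature produces well-separated posterior modes only after an unlikely silence. We therefore pool many coordinates, so that a few of them are typically silent. The others reveal their values through their spikes and can be subtracted. Second, the separation obtained in this way is only polylogarithmic, far too small to express a lattice problem directly. We therefore split the problem into digits, and hide the carries with further silent coordinates.

\subsection{Interpretation}

\paragraph{Static state.} Consider a scalar state of prior variance $\sigma_0^2$ and a Gaussian population with tuning variance $\alpha^2$, population variance $\sigma_{\rm pop}^2$ and peak total rate $\Lambda_{\max}$. After $N_T$ spikes,
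\[
\nu=\frac{T\Lambda_{\max}}{(\alpha^2+\sigma_{\rm pop}^2)(\sigma_0^{-2}+N_T\alpha^{-2})}.
\]
The index is large for a wide prior, a narrow population and few spikes. These are the conditions under which \citet[Section 5.1]{HMO18} saw the ADF fail.

\paragraph{Dynamic state.} Let the coordinates be independent stationary processes $dX=-aX\,dt+\sigma\,dW$, and let $K=\kappa I$. As $T\to\infty$, the top eigenvalue of the prior covariance increases to the peak $\sigma^2/a^2$ of the power spectrum. Decoding is therefore efficient for all observation times if $\kappa<a^2/\sigma^2$. It is NP-hard for all sufficiently long observation times if $\kappa>a^2/\sigma^2$.

\subsection{Model limitations}

The hardness results concern growing dimension and specially constructed populations. They do not say that every population with $\nu>1$ is hard to decode. We do not treat the boundary $\nu=1$. The spike trains in Theorem \ref{thm:np} are atypical, and Theorem \ref{thm:typical} concerns one coordinate of a static state. We leave open the threshold for typical spike trains under a fixed non-zero diffusion.

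\section{Encoding}

The ADF was introduced mainly as a means of comparing populations. One might hope that the error of a code is easier to find than the decoder that attains it, since Fisher information, for example, is computed without decoding. The next result shows that both tasks have the same threshold.

\begin{thm}\label{thm:encoding}\
\begin{enumerate}
\item[(a)] For dynamics (\ref{eq:dyn}) and populations with $\nu_0\le1-\delta$, $\mmse$ can be computed to within $\epsilon$, with probability at least $2/3$, in time $\poly(B,1/\delta,1/\epsilon)$.
\item[(b)] Make the lattice assumption, and fix $\kappa>1$ and $0<\epsilon<1/2$. No efficient algorithm distinguishes the models in $\mathcal C_\kappa$ with $\mmse\le\epsilon$ from those with $\mmse\ge1-\epsilon$.
\end{enumerate}
\end{thm}

The two parts are proved in Appendices \ref{app:easy} and \ref{app:typical}. Part (b) applies to every efficiently computable proxy for the error, including Fisher information and the variance reported by an approximate filter. Above the threshold, no such proxy always separates nearly perfect codes for a coordinate from nearly useless ones.

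\section{Comparison to Previous Work}

\subsection{Neural Decoding}

Table \ref{tab} summarizes the closest results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Ref. & Neural code & Result\\
\midrule
\citet{RS77} & Gaussian, uniform & exact filter\\
\citet{EB08} & any rates, finite & approximate filter\\
\citet{APP11} & convex, log-concave rates & log-concave sampling\\
\citet{HMO18} & Gaussian, non-uniform & approximate filter\\
This work & Gaussian, $\nu\le1-\delta$ & polynomial time\\
This work & Gaussian, $\nu\le1+\epsilon$ & NP-hard in the worst case\\
\bottomrule
\end{tabular}
\caption{Decoding from point process observations.}
\label{tab}
\end{table}

Log-concavity was used for spike train decoding by \citet{PAP11} and \citet{APP11}, who require each rate function to be convex as well as log-concave. This excludes bell-shaped tuning. \citet{W21} uses log-concave likelihoods to obtain dimension-free filter stability. Theorem \ref{thm:easy} applies the same idea with the curvature of the total rate offset against the prior and the spikes. \citet{QW26} analyze the errors of particular Gaussian filters after long silences. We know of no earlier lower bound for this model that applies to all efficient decoders.

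Outside neuroscience, worst-case hardness is known for inference in Bayesian networks \citep{DL93}, for detecting bits from linear measurements \citep{V89}, and for Bayes decisions with signals described by circuits \citep{L26}. Sharp worst-case thresholds are known for spin systems \citep{S10,GKK24}. Cryptographic hardness on typical data is known for Gaussian mixtures with comb-like structure \citep{BRST21} and for posterior sampling under specially built priors \citep{G24}. In Theorem \ref{thm:typical} the prior is a standard Gaussian, every tuning function is Gaussian, and hardness begins exactly where the algorithm stops.

Our lattice reduction borrows three ideas. Testing a decoder on self-generated data to detect a short vector comes from \citet{GG00}, \citet{P09} and \citet{LM09}. The lattice of carries is a version of the gadget lattice of \citet{MP12}. The smoothing estimate is due to \citet{MR07}.

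\subsection{Neural Encoding}

Fisher information is known to misrepresent the error of some codes \citep{BRP02,YM10}. This has motivated direct calculations of the error under uniform coding \citep{SMO13,HM19} and Monte Carlo estimates beyond it \citep{HMO18}. Theorem \ref{thm:encoding} gives a range of non-uniformity in which Monte Carlo evaluation is provably accurate. It also shows that, under the lattice assumption, the critical value of that range cannot be improved by any other method.

\appendix

\section{Derivation of the efficient decoder}\label{app:easy}

\subsection{Time discretization}

Take a grid of step $\Delta\le1$ containing $0$ and $T$. Let $\bar X_t$ be the value of $X$ at the last grid point not after $t$. Define $\pi_\Delta$ as in (\ref{eq:post}), with $\Lambda(\bar X_t)$ in place of $\Lambda(X_t)$ and with the same $\gamma$.

\begin{claim}\label{cl:disc}
For all $\Delta\le1/\poly(B,1/\epsilon)$ we have $\int(1+|X_T|^2)\,d|\pi-\pi_\Delta|\le\epsilon$.
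\end{claim}

\begin{proof}
Let $\Omega=\sup_t|X_t-\bar X_t|$. We first show that, for some $P=\poly(B)$,
\begin{equation}
\gamma(\Omega>u)\le(P/\Delta)\exp\big(-u^2/(P\Delta)\big).
\label{eq:osc}
\end{equation}
The centered prior process $Y$ satisfies $\sup|Y|\le\poly(B)(|Y_0|+\sup|W|)$. For $|t-s|\le\Delta$ it also satisfies
\[
|Y_t-Y_s|\le\Delta\|A\|\sup|Y|+\|D\|\,|W_t-W_s|.
\]
Gaussian tail bounds and a union bound over the grid give (\ref{eq:osc}) for $Y$. The covariance of $\gamma$ is dominated by that of $Y$. A centered Gaussian with smaller covariance gives at least as much mass to every symmetric convex set \citep{A55}, so (\ref{eq:osc}) holds for $\gamma$ after centering.

The mean of $\gamma$ is the prior mean plus the minimizer of
\[
\|\varphi\|_0^2+\sum_k\|H_k(\E X_{t_k}+\varphi_{t_k})-\theta_k\|_{R_k}^2 .
\]
Comparison with $\varphi=0$ gives $\|\varphi\|_0\le\poly(B)$. Moreover $|\varphi_t-\varphi_s|\le\|\varphi\|_0(\E|Y_t-Y_s|^2)^{1/2}$. The mean is therefore bounded by $\poly(B)$ and changes by at most $\poly(B)\sqrt\Delta$ in one step. Enlarging $P$ gives (\ref{eq:osc}).

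Let $w,w_\Delta\in[e^{-B^2},1]$ be the weights defining $\pi,\pi_\Delta$, and let $F=1+|X_T|^2$. Since $d\pi/d\gamma\le e^{B^2}$ and $\gamma$ has Gaussian tails, $\pi(F)\le\poly(B)$. Also $|\log(w/w_\Delta)|\le B^2\Omega$. Hence
\[
\frac{\gamma(F|w-w_\Delta|)}{\gamma(w)}\le(e^{B^2u}-1)\,\pi(F)+e^{B^2}\gamma(F^2)^{1/2}\gamma(\Omega>u)^{1/2}.
\]
Choose $u$, and then $\Delta$, inverse polynomially small, so that the right side is at most $\epsilon/\poly(B)$. Since $F\ge1$, this also bounds the relative difference of the normalizing constants, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:easy}}

Under $\gamma$ the grid values can be written $X_{j\Delta}=m_j+G_jz$, where $z$ is a standard Gaussian vector. The coefficients are found by finite-dimensional Gaussian conditioning. Under $\pi_\Delta$, the density of $z$ is proportional to $e^{-U}$, where
\[
U(z)=\tfrac12|z|^2+\Delta\sum_{j<T/\Delta}\Lambda(m_j+G_jz).
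\]
Let $\nu_\Delta$ be (\ref{eq:nu}) with $\bar X$ in place of $X$. It is the top eigenvalue of $\Delta\sum_{j<T/\Delta}G_j\tp KG_j$, so
\[
(1-\nu_\Delta)I\preceq\nabla^2U\preceq\poly(B)I .
\]
By the triangle inequality for standard deviations,
\[
|\sqrt{\nu_\Delta}-\sqrt\nu|\le\Big(\|K\|\int_0^T\mathrm{tr}\,\mathrm{Cov}_\gamma(X_t-\bar X_t)\,dt\Big)^{1/2}\le\poly(B)\sqrt\Delta .
\]
Thus $\nabla^2U\succeq(\delta/2)I$ for an inverse polynomial $\Delta$.

Linear images and weak limits of log-concave laws are log-concave. Also, $\nabla^2U\succeq cI$ implies $\mathrm{Cov}\,z\preceq c^{-1}I$ \citep{BL76}. Letting $\Delta\to0$ and using Claim \ref{cl:disc} proves (a).

For (b), we use the following result of \citet{DM19}. If $cI\preceq\nabla^2U\preceq CI$ on $\R^k$, the unadjusted Langevin algorithm started at $0$ comes within Wasserstein-2 distance $\eta$ of the law proportional to $e^{-U}$ after $\poly(k,C,1/c,1/\eta,|\nabla U(0)|)$ gradient evaluations. Here the gradients are explicit. Take $\eta=\epsilon/\poly(B)$ and average the resulting values of $X_T$ over $\poly(B,1/\delta,1/\epsilon)$ independent runs. The bias is controlled by $\eta$ and Claim \ref{cl:disc}, and the variance of each run is at most $\poly(B)/\delta$. \qed

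\subsection{Proof of Theorem \ref{thm:encoding}(a)}

A trial can be simulated by drawing candidate times at rate $B$, sampling the state at these times and at $T$, accepting each time with probability $\Lambda(X_t)/B$, and drawing the parameters of the spiking neuron. Every trial has $\nu\le\nu_0$. With high probability, polynomially many trials all have polynomial size.

The variable $(X_{T,1}-\mu_{T,1})^2$ has mean $\mmse$ and second moment at most $16\E X_{T,1}^4\le\poly(B)$. Its average over $\poly(B,1/\epsilon)$ trials is therefore within $\epsilon/10$ of $\mmse$ in $L^1$. Replace $\mu_T$ by the output of Theorem \ref{thm:easy}(b), run with accuracy $\epsilon/\poly(B)$. By the Cauchy--Schwarz inequality this changes the average by at most $\epsilon/10$ in $L^1$. Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:high}}

Divide $[0,T]$ into equal windows of length $\tau\asymp r^{-2/3}$, and fix $\eta>0$. Given the path, the sum of the $M_k$ in a window is compound Poisson with bounded jumps, and its mean is at least $r\tau K/\nu_\infty$. Apply Bernstein's inequality to each entry and take a union bound. With probability tending to one, every window has $O(r\tau)$ spikes and
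\[
\sum_{t_k\in\text{window}}M_k\succeq(1-\eta)\,r\tau K/\nu_\infty .
\]

Let $\|\varphi\|_\gamma\le1$, so that $\int|\dot\varphi|^2=O(1)$. Let $\bar\varphi$ be $\varphi$ frozen at the start of each window. Within a window, $|\varphi-\bar\varphi|^2\le\tau\int_{\text{window}}|\dot\varphi|^2$. Replacing $\varphi$ by $\bar\varphi$ and back gives
\[
\Big(r\int\varphi\tp K\varphi\Big)^{1/2}\le\Big(\frac{\nu_\infty}{1-\eta}\sum_k\varphi_{t_k}\tp M_k\varphi_{t_k}\Big)^{1/2}+O(\tau\sqrt r).
\]
The sum is at most one and $\tau\sqrt r\to0$. The result follows from (\ref{eq:nu2}). \qed

\section{Derivation of NP-hardness}\label{app:np}

The first assertion of Theorem \ref{thm:np} follows from Theorem \ref{thm:easy}. For the second, fix a template of index $\nu>1$. Give the scheduled spikes preferred stimuli $\theta_k=0$, so that the measure $\gamma$ of one copy is centered. Constants in this appendix depend only on the template. Write $Q(\varphi)=\int_0^T\varphi_t\tp K\varphi_t\,dt$.

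\subsection{One silent neuron produces a bit}

\begin{claim}\label{cl:bridge}
$\nu'\triangleq\sup\{Q(\varphi):\|\varphi\|_\gamma\le1,\ \varphi_T=0\}$ is strictly less than $\nu$.
\end{claim}

\begin{proof}
The unit ball of $\|\cdot\|_\gamma$ is compact in the uniform norm, so the supremum is attained. Suppose $\nu'=\nu$. Then some $\varphi\ne0$ with $\varphi_T=0$ minimizes the non-negative form $\|\cdot\|_\gamma^2-Q/\nu$. The first-order condition is
\[
\varphi_t=\int\mathrm{Cov}_{\P}(X_t,X_s)\,\zeta(ds),\qquad
\zeta(ds)=\nu^{-1}K\varphi_s\,ds-\sum_kM_k\varphi_{t_k}\delta_{t_k}(ds).
\]
Put $p_t=\int_{[t,T]}e^{A\tp(s-t)}\zeta(ds)$. Inserting the covariance of (\ref{eq:dyn}) gives
\[
\varphi_t=e^{At}\Sigma_0p_0+\int_0^te^{A(t-s)}DD\tp p_s\,ds .
\]
Between spikes, $(\varphi,p)$ therefore solves the linear system
\[
\dot\varphi=A\varphi+DD\tp p,\qquad \dot p=-A\tp p-\nu^{-1}K\varphi .
\]
At a spike, $\varphi$ is continuous and the jump of $p$ is linear in $\varphi$. Since $\varphi_T=0$, also $p_T=0$. Solving backwards gives $\varphi\equiv0$, a contradiction.
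\end{proof}

Choose a rational $c<1$ with $c\nu'<1<c\nu$, and let $V(x)=\exp(-\frac c2x\tp Kx)$. Give the copy a \emph{broad neuron} with rate $L^2V(x/L)$. Its Hessian is at least $-cK$ for every $L$. For $\beta\in(0,\infty)^m$ define
\[
\pi_L(dX)\propto\exp\Big(-L^2\int_0^TV(X_t/L)\,dt-\tfrac12\sum_{j=1}^m\beta_jX_{T,j}^2\Big)\gamma(dX).
\]
The first term describes the silence of the broad neuron. The second describes $m$ additional spikes at time $T$. The law $\pi_L$ is invariant under $X\mapsto-X$.

\begin{claim}\label{cl:bit}
Let $\eta=10^{-4}$. There are a coordinate $j$, a rational vector $\beta$, a rational $a>0$ and $c_1>0$ such that for all large $L$,
\[
\pi_L\Big(\Big|\frac{|X_{T,j}|}{aL}-1\Big|\ge\eta\Big)\le e^{-c_1L^2},\qquad \pi_L(X_{T,j}^2)=O(L^2).
\]
\end{claim}

\begin{proof}
Under $\gamma$, $X/L$ satisfies a large deviation principle with speed $L^2$ and good rate function $\frac12\|\varphi\|_\gamma^2$. The tilt defining $\pi_L$ is continuous and bounded below. By Varadhan's lemma, the good rate function under $\pi_L$ is $S_\beta-\min S_\beta$ \citep[for both results see][]{DS89}, where
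\[
S_\beta(\varphi)=\tfrac12\|\varphi\|_\gamma^2+\int_0^T\big(V(\varphi_t)-1\big)dt+\tfrac12\sum_j\beta_j\varphi_{T,j}^2 .
\]

Since $V(x)-1\ge-\frac c2x\tp Kx$ and $c\nu'<1$, we have $S_\beta(\varphi)\ge0$ whenever $\varphi_T=0$. Since $c\nu>1$, a small multiple of a maximizer in (\ref{eq:nu2}) has $S_\beta<0$ for all small $\beta$. For such $\beta$, every minimizer of $S_\beta$ has $\varphi_T\ne0$.

The function $\beta\mapsto\min S_\beta$ is concave, so it is differentiable at some small $\beta$ with positive entries. Each minimizer supplies the supergradient $(\varphi_{T,j}^2/2)_j$, so at that $\beta$ this vector is the same for all minimizers. Hence there are $j$ and $a>0$ such that all minimizers have $\varphi_{T,j}=\pm a$. By compactness of the level sets, the infimum of $S_\beta$ on the closed set $\{||\varphi_{T,j}|/a-1|\ge\eta/2\}$ is strictly larger than its minimum.

The bound $S_\beta\ge\frac12\|\varphi\|_\gamma^2-T$ confines the relevant paths to a fixed ball. A strict gap therefore persists for nearby rational $\beta$ and $a$, with $\eta$ in place of $\eta/2$. This proves the first estimate. The second follows from $d\pi_L/d\gamma=O(e^{TL^2})$ and the Gaussian tails of $\gamma$.
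\end{proof}

\subsection{The reduction}

It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses \citep{H01}. Take a formula with $J$ clauses. Introduce a switch bit $b_0$, one bit $b_i$ per variable, and two slack bits per clause. Let $N$ be the total number of bits, which we may assume to be large.

Represent a positive literal by $b_i$ and a negative literal by $b_0-b_i$. For clause $k$, let $r_k(b)$ be the sum of its three literals and its two slack bits, minus $3b_0$. Define
\[
\mathcal E(b)=\frac{20}{J}\sum_{k=1}^Jr_k(b)^2+(1-b_0)^2 .
\]
On $\{0,1\}^N$, the minimum of $\mathcal E$ subject to $b_0=0$ is $1$, attained at $b=0$. The minimum subject to $b_0=1$ is $0$ for a satisfiable formula. In the other case it is at least $2$, because a violated clause has $r_k\le-1$. So one value of $b_0$ is preferred by a margin of at least $1$, and that value decides the formula. Each $r_k$ has coefficients of total absolute value at most $11$. Moving every bit by at most $\eta/2$ therefore changes $\mathcal E$ by at most $1/4$.

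Take one copy $X^i$ of the system per bit, set $L=N^2$, and define
\[
b_i(X)=\tfrac12\Big(1+\frac{X^i_{T,j}}{aL}\Big).
\]
The factor $e^{-10N\mathcal E(b(X))}$ is a product of $J+1$ Gaussian tuning functions, each with a single-row matrix $H$.

The population consists of the $N$ broad neurons, which remain silent, and of auxiliary neurons, which fire once each. The auxiliary neurons supply the scheduled spikes, the $m$ additional spikes of each copy, and the $J+1$ factors just described.\footnote{The last two kinds of spikes occur at time $T$. Distinct times may be used instead. The normalizing constant in (\ref{eq:post}) is at least $e^{-\poly(N)}$ and the spike factors are Lipschitz, so shifts of size $2^{-\poly(N)}$ change $\mu_T$ by $o(1)$.} Their heights do not enter $\gamma$. Choose the heights inverse polynomially small, so that their sum is at most $1/T$ and $\sum h\|H\tp RH\|\le(1-c)\lambda_{\min}(K)$. Then $\nabla^2\Lambda\succeq-I_N\otimes K$, and we have an instance of the template of size $\poly(N)$.

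Its posterior is proportional to
\[
\chi(X)\,e^{-10N\mathcal E(b(X))}\,\pi_L^{\otimes N}(dX),\qquad e^{-1}\le\chi\le1,
\]
where $\chi$ is the silence factor of the auxiliary neurons. Call $X$ \emph{regular} if every $b_i(X)$ is within $\eta/2$ of $0$ or $1$. By Claim \ref{cl:bit} and symmetry, each regular bit pattern has $\pi_L^{\otimes N}$-probability at least $3^{-N}$.

Comparing with a minimizing pattern, the regular paths with the wrong value of $b_0$ have posterior probability at most $e\,3^Ne^{-5N}=o(1)$. The normalizing constant is at least $e^{-1}3^{-N}e^{-13N}$. By the Cauchy--Schwarz inequality, the irregular paths contribute at most
\[
O(1)\,3^Ne^{13N}\big(Ne^{-c_1N^4}\big)^{1/2}=o(1)
\]
to the posterior mean of $1+|X^0_{T,j}|/L$.

Thus the posterior mean of $X^0_{T,j}$ is at least $aN^2/2$ if the formula is satisfiable, and at most $-aN^2/2$ in the other case. For large $N$ we have $aN^2/2>mN=n$. This proves Theorem \ref{thm:np}. \qed

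\section{Derivation of hardness for typical spike trains}\label{app:typical}

\subsection{Setting and notation}

Let $(\Gamma,\rho)$ be a GapSVP instance of large length $\ell$, and put $\omega=\lceil\log_2\ell\rceil^2$. A quantity is \emph{negligible} if it is at most $\poly(\ell)e^{-c\omega}$ for a constant $c>0$. Limits are taken as $\ell\to\infty$, and $C$ denotes absolute constants.

We may assume $\rho\ge1$, since a non-zero integer vector has length at least one. We may also assume $d\ge16\omega^6$. Otherwise the exact algorithm of \citet{K87}, with running time $d^{O(d)}\poly(\ell)$, is already quasi-polynomial.

Let $\mathcal D$ be the law on $\Z$ with weights proportional to $e^{-j^2/2\omega^2}$. By Poisson summation, the sum $\sum_je^{-(j-x)^2/2\omega^2}$ is largest at $x=0$. Completing the square gives
\begin{equation}
\E_{j\sim\mathcal D}\,e^{tj}\le e^{t^2\omega^2/2}.
\label{eq:subg}
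\end{equation}

We also use the following \emph{smoothing estimate}, which is Lemma 3.3 of \citet{MR07} combined with Poisson summation. Let $\mathcal L$ be a lattice of rank $k$ with a basis of vectors of length at most $3$. If $2\pi^2\omega^2\ge9\ln(2k(1+1/\eta))$, then
\begin{equation}
\sum_{v\in\mathcal L}e^{-|x+v|^2/2\omega^2}\in[1-\eta,1+\eta]\cdot\mathrm{const}\qquad\text{for all }x\in\mathrm{span}\,\mathcal L .
\label{eq:smooth}
\end{equation}
For $k\le\poly(\ell)$ we may take $\eta=e^{-\omega}$.

\subsection{From a lattice to small linear measurements}

\begin{claim}\label{cl:digits}
In time $\poly(\ell)$ one can construct a list of pairs $(\Phi,\psi)$. In each pair, $\Phi$ is an integer matrix whose rows have $\ell_1$-norm at most $6$, and $\psi$ is a row vector of $\ell_1$-norm at most $1$. The list has the following properties.
\begin{enumerate}
\item[(i)] In the \textsc{no} case, for every pair, $\Phi w$ determines $\psi w$ among integer vectors with $\|w\|_\infty\le\omega^2$.
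\item[(ii)] In the \textsc{yes} case, some pair satisfies
\[
\E\,\Var(x\mid\Phi w,\ x+\psi w)\ge1-o(1),
\]
where $x\sim\mathcal N(0,1)$ and the entries of $w$ have law $\mathcal D$, all independently.
\end{enumerate}
\end{claim}

\begin{proof}
\emph{A circuit.} By repeated doubling, adding and copying, build a circuit of size $\poly(\ell)$ that computes $e=\Gamma c$ from inputs $c_1,\dots,c_d$. Each non-input wire is a signed sum of at most two distinct earlier wires, and each wire is used at most twice. The outputs $e_1,\dots,e_d$ are distinct non-input wires.

Regard all wires $u$ as free variables. To each non-input wire attach the linear form $F$ equal to that wire minus its defining sum. Each form has at most three terms, with coefficients $F_u=\pm1$. Each variable occurs in at most three forms. The common integer zeros of the forms are exactly the evaluations of the circuit on integer inputs.

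\emph{Digits.} By Cramer's rule, an input $c$ with $|\Gamma c|\le\rho$ has $\poly(\ell)$ bits. We can therefore fix $b=\poly(\ell)$ such that the vector of all wire values of any such input has length at most $2^b/\omega$, and such that $2^b\ge2\omega\rho$.

The list has one pair for each $i\le d$ and each $1\le b'\le b$. Give the variable $c_i$ a total of $b'$ digits. Give each output $\lceil\log_2(\omega\rho)\rceil$ digits, and every other variable $b$ digits. Write $b_u$ for the number of digits of $u$.

Represent $u$ by a polynomial $w_u(\xi)$ of degree less than $b_u$, whose \emph{value} is $w_u(2)$. For each form introduce a carry polynomial $z_F(\xi)$ of degree less than $b-1$. The vector $w$ lists the coefficients of all the $w_u$ and $z_F$. Let $\Phi w$ list the coefficients of the polynomials
\begin{equation}
\sum_uF_u\,w_u(\xi)+(2-\xi)\,z_F(\xi),
\label{eq:poly}
\end{equation}
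and let $\psi w=2^{-b'}w_{c_i}(2)$. The stated norm bounds hold.

\emph{Proof of (i).} Setting $\xi=2$ in (\ref{eq:poly}) shows that $\Phi w$ determines every form evaluated at the values. Suppose two admissible vectors have the same image under $\Phi$. The difference of their values is then an evaluation of the circuit on some input $c\in\Z^d$. For each vector, every output value is at most $2\omega\rho\cdot\omega^2$ in absolute value. Hence
\[
|\Gamma c|\le4\omega^3\rho\sqrt d\le d\rho .
\]
In the \textsc{no} case this forces $c=0$, so the two vectors have the same $\psi w$.

\emph{Proof of (ii).} Take $c^*\ne0$ with $|\Gamma c^*|\le\rho$, and let $u^*$ denote the corresponding wire values. Choose $i$ with $c_i^*\ne0$. Choose $b'$ so that
\[
\delta\triangleq2^{-b'}|c_i^*|\in\big(1/(2\omega),\,1/\omega\big].
\]

Suppose the values $w_u(2)$ annihilate all forms. Then there are unique carries that make (\ref{eq:poly}) vanish. They are integral if the $w_u$ are integral, because $2-\xi$ has leading coefficient $-1$. The power series of $1/(2-\xi)$ has positive coefficients summing to one. Young's convolution inequality therefore gives, for Euclidean norms of coefficient vectors,
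\begin{equation}
|z_F|\le\Big|\sum_uF_uw_u\Big| .
\label{eq:young}
\end{equation}

We use this to define three objects in $\ker\Phi$.
\begin{itemize}
\item The lattice $\mathcal L$ is generated by the vectors with one non-zero polynomial $w_u=(2-\xi)\xi^j$, where $0\le j\le b_u-2$, and with carries $z_F=-F_u\xi^j$. These vectors are independent and have length at most $\sqrt8$. They span the subspace of $\ker\Phi$ on which all values vanish. In particular $\psi$ vanishes on $\mathcal L$.
\item The integer vector $k$ has the constant polynomials $w_u=u^*$. It satisfies $|\psi k|=\delta$.
\item The real vector $k'$ has $w_u=u^*(\xi/2)^{b_u-1}$.
\end{itemize}
By the choice of the numbers of digits and by (\ref{eq:young}), $|k'|\le C/\omega$. The vectors $k$ and $k'$ have the same values, so $k-k'\in\mathrm{span}\,\mathcal L$. Let $\Pi$ be the orthogonal projection onto the complement of that span. Then
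\[
0<|\Pi k|\le|k'|\le2C\delta .
\]

Now reveal the coset of $w$ modulo $\mathcal L+\Z k$. This coset determines $\Phi w$, so revealing it can only reduce the expected conditional variance. Write $w=w^0+tk+v$, with $w^0$ known, $t\in\Z$ and $v\in\mathcal L$. Sum over $v$ using (\ref{eq:smooth}). Up to a factor $1\pm e^{-\omega}$, the conditional weights of $t$ are proportional to
\[
\exp\big(-|\Pi w^0+t\,\Pi k|^2/2\omega^2\big).
\]
Thus $\psi w$ has, up to that factor, Gaussian weights on a grid of spacing $\delta$, with scale $\sigma=\delta\omega/|\Pi k|\ge\omega/(2C)$.

Given also $x+\psi w$, the variable $x$ lies on a grid of spacing $\delta$. Up to the same factor its weights are Gaussian, with variance parameter $(1+\sigma^{-2})^{-1}$. Since $\delta\to0$ and $\sigma\to\infty$, a Riemann sum shows that its variance tends to one. The convergence is uniform in the center of the Gaussian and the offset of the grid.
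\end{proof}

\subsection{Silence produces random integers}

Let $\phi$ be the standard normal density. Put
\[
s=\omega^4,\qquad L=\omega^6,\qquad p=2^{-\omega^{16}},\qquad G=\omega/p .
\]
Let $q$ be the density of $Lj+sZ$, where $j\sim\mathcal D$ and $Z\sim\mathcal N(0,1)$ are independent.

\begin{claim}\label{cl:comb}
In time $\poly(G)$ one can construct a finite population for a static scalar $x\sim\mathcal N(0,1)$, observed for unit time, with the following properties.
\begin{enumerate}
\item[(i)] Its total rate satisfies $\Lambda_1''\ge-1-o(1)$.
\item[(ii)] It is silent with probability $p(1+o(1))$. Given silence, the law of $x$ is within negligible total variation distance of $q$.
\item[(iii)] Except with probability $e^{-G}$, every spike has $|\theta-x|\le1/G$.
\end{enumerate}
\end{claim}

\begin{proof}
Define
\[
V=\max\Big\{0,\ \log\frac{\phi}{pq}\Big\},\qquad\text{so that}\qquad\phi\,e^{-V}=\min\{\phi,\,pq\}.
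\]
For the Gaussian mixture $q$,
\[
(\log q)''(x)=\frac{L^2}{s^4}\Var(j\mid Lj+sZ=x)-\frac1{s^2}.
\]
The conditional law of $j$ has Gaussian weights on $\Z$ with scale at most $s/L\le1$. At distance $k$ from its mode, its weight relative to the mode is at most $e^{-(k^2-k)/2}$. Its variance is therefore at most $C$. A lower bound on the second derivative is preserved by taking maxima, so, in the sense of distributions,
\[
V''\ge-1-C\omega^{-4}.
\]
Keeping only the term $j=0$ in $q$ shows that $V\le\omega^{16}$ and that $V$ vanishes outside $[-2\omega^8,2\omega^8]$. Together with the bound on $V''$, this gives $|V'|\le C\omega^8$.

Since $q\le1$, the inequality $\phi<pq$ requires $|x|\ge\omega^8$. By (\ref{eq:subg}) this region has $q$-mass at most $2e^{-\omega^2/4}$. So $\phi e^{-V}/p$ is negligibly far from $q$ in $L^1$.

It remains to realize $V$ by neurons. Let $\alpha=G^{-2}$, and let $\phi_\alpha$ be the $\mathcal N(0,\alpha^2)$ density. At each $\theta\in\alpha^4\Z$ with $V(\theta)>0$, place a neuron with rate $\alpha^4V(\theta)\phi_\alpha(x-\theta)$. Then $\Lambda_1$ is a Riemann sum for $V*\phi_\alpha$. The error of a Riemann sum is at most its step times the total variation of the integrand. Hence
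\[
\|\Lambda_1''-(V*\phi_\alpha)''\|_\infty+\|\Lambda_1-V\|_\infty\le\poly(\omega)\,\alpha .
\]
Convolution preserves the lower bound on $V''$, which proves (i). The joint density of $x$ and silence is $\phi e^{-\Lambda_1}$, which proves (ii). Finally, the neurons with $|\theta-x|>1/G$ have total rate at most $\poly(\omega)e^{-G^2/4}$, which proves (iii).
\end{proof}

\subsection{The population}

Fix a pair $(\Phi,\psi)$ from Claim \ref{cl:digits}. The state consists of the target coordinate $X_1$ and of one group of $G$ coordinates for each column $g$ of $\Phi$. Let $S_g$ be the sum of the coordinates in group $g$, divided by $L$. The population has three parts.
\begin{enumerate}
\item Each coordinate other than $X_1$ has its own copy of the population of Claim \ref{cl:comb}.
\item Each entry of $\Phi S$ is observed by a uniform component with total rate $\omega$ and tuning width $\omega^{-2}$.
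\item One more such component observes $X_1+\psi S$.
\end{enumerate}
The uniform components add a constant to $\Lambda$, and the first part has a diagonal Hessian. So for any fixed $\kappa>1$, the model lies in $\mathcal C_\kappa$ for large $\ell$. Its size and construction time are $\poly(G,\ell)=\exp(\poly(\log\ell))$.

\begin{claim}\label{cl:gap}
In the \textsc{no} case, every one of these models has $\mmse=o(1)$. In the \textsc{yes} case, at least one has $\mmse\ge1-o(1)$.
\end{claim}

\begin{proof}
Call a coordinate \emph{silent} if its own population does not fire. The number of silent coordinates in a group is binomial with mean $\omega(1+o(1))$. Except with negligible probability, it lies between $1$ and $2\omega$ in every group.

Given the set of silent coordinates, their values are independent of each other and of all the other coordinates. There are only $\poly(\ell)$ of them. By Claim \ref{cl:comb}(ii), we may thus replace each by an independent variable $Lj+sZ$, at negligible cost in total variation.

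This replacement changes $\mmse$ by $o(1)$. Indeed, clipping any estimate to $[-\omega,\omega]$ increases its error by at most $4\E[X_1^2;|X_1|>\omega]=o(1)$. For clipped estimates, a negligible change in total variation has an effect $o(1)$.

\emph{The \textsc{no} case.} Let $w_g$ be the sum of the integers $j$ over the silent coordinates of group $g$. Let $\hat S_g$ be the sum, over the other coordinates of the group, of the preferred stimulus of the first spike, divided by $L$. The following hold except with negligible probability:
\begin{itemize}
\item $\|w\|_\infty\le\omega^2$, by (\ref{eq:subg});
\item the terms $sZ$ in each group sum to at most $2s\omega$ in absolute value;
\item consequently, by Claim \ref{cl:comb}(iii), $|S_g-\hat S_g-w_g|\le(2s\omega+1)/L\le3/\omega$ for all $g$;
\item each uniform component fires, and its first spike reports its linear functional to within $1/\omega$.
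\end{itemize}
Subtracting $\Phi\hat S$ from the reports of the second part and rounding gives $\Phi w$ exactly. By Claim \ref{cl:digits}(i), this determines $\psi w$. Subtracting $\psi\hat S+\psi w$ from the report of the third part gives $X_1$ to within $4/\omega$. After clipping, this estimate has mean square error $o(1)$.

\emph{The \textsc{yes} case.} Use the pair from Claim \ref{cl:digits}(ii), and select one silent coordinate in each group. In addition to the spikes, reveal all non-silent coordinates in the groups, all the variables $Z$, the integers $j$ of the unselected coordinates, and the noise in every report of a uniform component. This cannot increase $\mmse$.

What remains unknown is $X_1$ and the vector $w$ of selected integers. They are independent of the additional revealed variables and of the spikes of the first part, and the entries of $w$ are independent with law $\mathcal D$. The remaining observations are functions of the revealed variables, $\Phi w$ and $X_1+\psi w$. Claim \ref{cl:digits}(ii) gives $\mmse\ge1-o(1)$.
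\end{proof}

\subsection{Proof of Theorems \ref{thm:typical} and \ref{thm:encoding}(b)}

Suppose there is an algorithm as in Theorem \ref{thm:encoding}(b). Apply it to each of the $\poly(\ell)$ models, with repetition to reduce its failure probability. Answer \textsc{yes} if some model is declared to have large error. By Claim \ref{cl:gap} this decides GapSVP in time $\exp(\poly(\log\ell))$, contrary to the lattice assumption.

Suppose instead that there is a decoder as in Theorem \ref{thm:typical}. For each model, draw states from the prior, generate their spikes, run the decoder and clip its output to $[-\omega,\omega]$. Since we generated the states, we can measure the squared errors. Their second moments are $O(\omega^4)$. So $\poly(\ell)$ trials per model estimate all the mean square errors to within $\epsilon/4$, with probability at least $2/3$.

In the \textsc{no} case every model has $\mmse\le\epsilon$, so every clipped error is at most $1-\epsilon+o(1)$. In the \textsc{yes} case some model forces every decoder to have error at least $1-o(1)$. Comparing the largest estimate with $1-\epsilon/2$ therefore decides GapSVP in time $\exp(\poly(\log\ell))$, which is again a contradiction. \qed

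\end{document}
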